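# EXTREMAL EVEN MOMENTS OF BOUNDED U-STATISTICS OF ORDER 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the even moments of a bounded canonical U-statistic of order 2 with those of a Poisson chi-square. Under constraints on the four norms of Giné, Latała and Zinn, we find their exact supremum for sign-symmetric kernels and for kernels satisfying a row condition. For the remaining kernels our bound on the norms is within a factor $1+\sqrt2$ of the supremum. As an application, we sharpen Bretagnolle's inequality into one that is, for each even moment, asymptotically exact as the sample size grows.

**Résumé.** Nous comparons les moments pairs d'une U-statistique canonique bornée d'ordre 2 à ceux d'un chi-deux poissonnien. La borne est exacte sous une condition de symétrie ou une condition sur les lignes du noyau. Elle fournit une forme asymptotiquement optimale de l'inégalité de Bretagnolle.

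**AMS Subject Classification.** 60E15, 60F10, 62G07.

## 1. Introduction and main result

Consider a sample $\xi_1,\dots,\xi_n$ ($n\ge2$) from a law $F$ on $\mathbb R$, and a bounded symmetric measurable function $f$. With $\xi,\eta$ independent of law $F$, put
$$\pi_2f(x,y)=f(x,y)-Ef(x,\eta)-Ef(\xi,y)+Ef(\xi,\eta),\qquad U_n(f)=\sum_{i\ne j}\pi_2f(\xi_i,\xi_j).$$
For a finite or countable Borel partition $\mathcal D=(I_j)$, put
$$c_{jl}=\sup_{I_j\times I_l}f^2,\qquad v_{\mathcal D}(F)=\sum_jF(I_j)^2 .$$
Let $\|f\|_{\mathcal D}^2$ be the infimum of $\sum_\sigma\sup_jc_{j\sigma(j)}$ over the countable families of permutations $\sigma$ whose graphs cover all pairs $(j,l)$. *Bretagnolle* [4] proved that, with $v=v_{\mathcal D}(F)$ and $\mathcal N$ standard normal,
$$EU_n(f)^{2k}\le(80\pi)^{2k}(E\mathcal N^{2k})^4\,\|f\|_{\mathcal D}^{2k}\max\big((n^2v)^k,\;n^2v\big).\tag{B}$$

Later work uses a wider setting, which we adopt. The variables $X_1,\dots,X_n$ are independent, with laws $F_i$ on a measurable space $\mathcal X$. The kernels $h_{ij}$ are bounded and measurable, with $h_{ii}=0$, $h_{ij}(x,y)=h_{ji}(y,x)$ and $Eh_{ij}(x,X_j)=0$ for all $x$. We study
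$$U=\sum_{i\ne j}h_{ij}(X_i,X_j).$$
View $h$ as a single kernel on $S=\{1,\dots,n\}\times\mathcal X$, equipped with $\mu=\sum_i\delta_i\otimes F_i$. Let $T$ be its integral operator on $L^2(\mu)$, and set
$$A=\sup|h|,\qquad B^2=\sup_x\int h(x,y)^2\mu(dy),\qquad C^2=\iint h^2d\mu\,d\mu,\qquad D=\|T\|.$$
Thus $EU^2=2C^2$. *Giné, Latała and Zinn* [8] obtained, for $p\ge2$ and a universal $K$,
$$\|U\|_p\le K\big(\sqrt p\,C+pD+p^{3/2}B+p^2A\big).\tag{GLZ}$$
Houdré and Reynaud-Bouret [9] gave a version with explicit constants, and Adamczak [1] treated higher orders. Poisson-type logarithmic gains appear in Major [12], in Bonnet and Gusakova [3] for Poisson processes, and in Dai, He, Wang and Zhu [6] for bounded sparse chaoses.

These results do not determine how large a given moment can actually be. For sums of independent variables this is known, and the extremal laws are Poissonian (Utev [16], Pinelis [15]). De la Peña, Ibragimov and Sharakhmetov [7] study the question for multilinear forms under constraints on the moments of the variables. Our purpose is to answer it under constraints on the kernel.

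Fix $a>0$, $\lambda>0$ and an integer $m\ge1$.

**Hypothesis (H).** $\quad A\le a,\qquad B^2\le a^2\lambda,\qquad D\le a\lambda,\qquad C^2\le ma^2\lambda^2 .$

Every bounded kernel satisfies (H) for suitable parameters. We distinguish two subclasses.

**Condition (R).** $\sup|T\psi|\le a\lambda$ whenever $|\psi|\le1$ and $\int\psi^2d\mu\le m\lambda$.

Under (H), this is automatic for $m=1$, by Cauchy–Schwarz. It also holds if $\sup_x\int|h(x,y)|\mu(dy)\le a\lambda$.

**Condition (S)** (sign symmetry). There are maps $\iota_i$ preserving $F_i$ such that $h_{ij}(\iota_ix,y)=-h_{ij}(x,y)$.

This covers off-diagonal quadratic forms in bounded symmetric variables and U-statistics randomized by signs. It also covers the paired two-sample kernel statistic under the null hypothesis, where $\iota_i$ swaps the two members of a pair.

Let $N_j$ be Poisson of mean $\lambda$ and $N_j',N_j''$ Poisson of mean $\lambda/2$, all independent. With $Y_j=N_j-\lambda$, define
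$$Q_m=\sum_{j=1}^m(Y_j^2-N_j),\qquad \tilde Q_m=\sum_{j=1}^m\big((N_j'-N_j'')^2-N_j'-N_j''\big),$$
$$\Delta_m=\frac{2\,Y_1(Y_2+\dots+Y_m)}{1+\sqrt m}.$$

**Theorem 1.** *Assume (H), and let $k\ge1$ be an integer.*

*(i) If (R) holds (in particular if $m=1$), or if $k\le4$, then*
$$EU^{2k}\le a^{2k}EQ_m^{2k}.$$

*(ii) If (S) holds, then*
$$EU^{2k}\le a^{2k}E\tilde Q_m^{2k}.$$

*(iii) With no further condition,*
$$\|U\|_{2k}\le a\|Q_m+\Delta_m\|_{2k}\le a\|Q_m\|_{2k}+\sqrt2\,a\|Q_1\|_{2k}.$$

*In (i) and (ii), for every $a,\lambda,m,k$, the right side equals the supremum of the left side over all $n$, laws and kernels satisfying the assumptions.*

Write $\Lambda(u)=(1+u)\log(1+u)-u$.

**Corollary 1.** *(i) If $A\le a$, $B^2\le a^2\lambda$ and $C\le a\lambda$, then for $t>0$*
$$P(|U|>at^2)\le5\exp\big(-\lambda\Lambda(t/\lambda)\big).$$
*(ii) For every bounded canonical kernel and every $x>0$,*
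$$P\Big(|U|>2C\sqrt x+17\max\big(Dx,\;Bx^{3/2},\;Ax^2\big)\Big)\le4e^{-x}.$$

Three points are taken up in the *Discussion*.

*Remark 1:* Theorem 1 contains (GLZ), with the best constant in the Gaussian term.

*Remark 2:* Bound (iii) is optimal within a factor $1+\sqrt2$. For fixed $k$ and $\lambda$, this factor tends to 1 as $m\to\infty$.

*Remark 3:* We do not know whether $\Delta_m$ can always be removed.

**Main application.** Return to the setting of (B), and put
$$|f|_{\mathcal D}^2=\sup_j\sum_lc_{jl}.$$
Different entries of a row are covered by different permutations, so $|f|_{\mathcal D}\le\|f\|_{\mathcal D}$.

**Theorem 2.** *Suppose $|f|_{\mathcal D}<\infty$ and $v_{\mathcal D}(F)\le v\le1$. Define $\theta$ by*
$$\frac1\theta=\frac1{n\sqrt v}+\frac3n,$$
*and let $N$ be Poisson of mean $\theta$. Then for every integer $k\ge1$,*
$$EU_n(f)^{2k}\le\big(n\sqrt v\,|f|_{\mathcal D}\big)^{2k}\;E\Big(\frac{(N-\theta)^2-N}{\theta}\Big)^{2k}.\tag1$$
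*There is a constant $c_k$, depending only on $k$, with the following property. For all $n\ge2$ and $v\in(0,1]$, the supremum of the left side over $v_{\mathcal D}(F)\le v$ and $\|f\|_{\mathcal D}\le1$ is at least $1-c_k/\sqrt n$ times the right side with $|f|_{\mathcal D}=1$.*

*Moreover, for $t,x>0$,*
$$P\big(|U_n(f)|>(1+3\sqrt v)|f|_{\mathcal D}\,t^2\big)\le5e^{-\theta\Lambda(t/\theta)},\tag2$$
$$P\Big(|U_n(f)|>|f|_{\mathcal D}\big((2n\sqrt v\,x)^{1/2}+2x/3\big)^2\Big)\le5e^{-x}.\tag3$$

## 2. Discussion

**a) About Theorem 1.**

*On Remark 1.* The proof of Corollary 1(ii) gives (GLZ) for even $p$, hence for all $p\ge2$ by monotonicity of the norms. The coefficient 2 in $2C\sqrt x$ cannot be lowered. Indeed $Q_m$ is a limit of U-statistics (Section 3, step 2), and $Q_m/(\lambda\sqrt m)$ tends in law to $\sqrt2\,\mathcal N$ as $m\to\infty$, while $A,B,D$ stay bounded.

*On Remark 2.* By the last assertion of Theorem 1, the supremum of $\|U\|_{2k}$ under (H) is at least $a\|Q_m\|_{2k}$. Formula (6) below gives $\|Q_1\|_{2k}\le\|Q_m\|_{2k}$, and $\|Q_m\|_{2k}\ge\lambda\sqrt{2m}$. The remark follows.

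*On Remark 3.* We expand the moment as a sum over graphs and compare term by term. This cannot give (i) for all kernels. Take the matrix $w$ of Section 3, step 3. Under counting measure, $w/2$ satisfies (H) with $a=\lambda=1$. Yet it gives a graph with $r$ edges and $L\ge3$ leaves a weight of at least $2^{-r}m^{L/2}$, instead of $m$.

**b) About the main application.**

*b1)* By (6) and (10) below, the right side of (1) is at most
$$4^{2k}\,d_{2k}\,|f|_{\mathcal D}^{2k}\max\big((n^2v)^k,\;n^2v\big),\qquad d_{2k}=E(P^2-3P+1)^{2k},$$
where $P$ is Poisson of mean 1. The integer $d_{2k}$ counts certain partitions of $4k$ points into at most $2k$ blocks. Hence
$$d_{2k}\le(2k)^{4k}\le(2e)^{4k}(E\mathcal N^{2k})^4 .$$
Since $16e^2<80\pi$, inequality (1) always improves on (B).

The order in $k$ improves too. The root $d_{2k}^{1/2k}\le\|P-1\|_{4k}^2$ is $O((k/\log k)^2)$, against $k^2$ in (B). The variable $P^2-3P+1$ is the one used in Remark 3 of [4] to test the exponent $1/2$. It turns out to be extremal as $n\to\infty$ with $n^2v=1$.

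*b2)* Consider the wavelet problem of [4]. Assume $|\Phi|\le\omega_u$ on $[u,u+1)$ for $u\in\mathbb Z$, with $\sum\omega_u<\infty$, and put
$$M^2=\sum_s\Big(\sum_u\omega_u\omega_{u+s}\Big)^2,\qquad f_\ell(x,y)=\sum_j\Phi(2^\ell x+j)\Phi(2^\ell y+j).$$
Let $F$ have a density $p\in L^2$, and let $\mathcal D$ consist of the dyadic intervals of length $2^{-\ell}$.

On $I_j\times I_{j+s}$ we have $|f_\ell|\le\sum_u\omega_u\omega_{u+s}$, so $|f_\ell|_{\mathcal D}\le M$. By Cauchy–Schwarz, $v_{\mathcal D}(F)\le2^{-\ell}\|p\|_2^2$. Thus (3) gives
$$P\Big(\frac{2^{\ell/2}}{n}|U_n(f_\ell)|>M\Big(\sqrt{2\|p\|_2x}+\frac{2^{1+\ell/4}x}{3\sqrt n}\Big)^2\Big)\le5e^{-x}.$$
Unlike Theorem 2 of [4], this requires no relation between $n$, $\ell$ and $p$.

**c) About the method.**

The Poisson comparison in Lemma 1 is the classical one (see [15, 16]), and the expansion in diagrams is standard (see [12]).

Writing a graph sum as a product of contractions, and the exponent $L/2$, come from Mingo and Speicher [13], who build on work of Bai and Silverstein. Their bound concerns matrices under counting measure and involves the dimension. Lemma 2 holds for any finite measure, with the Hilbert–Schmidt norm in place of the dimension.

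This extension needs the vertex order of Lemma 5. Related orders are studied in [2] for unions of two spanning trees, and in [10] for planar Laman graphs. Step (a) in the proof of Lemma 5 is a form of the directed $s$-$t$ numbering of Cheriyan and Reif [5].

## 3. Proofs

### 1: Poissonization

A *diagram* with $r$ edges is a partition of $\{1,\dots,r\}\times\{0,1\}$ into blocks of size at least 2, such that no block contains both $(e,0)$ and $(e,1)$. We regard it as a loopless multigraph $H$ whose vertices are the blocks. All its degrees are at least 2.

Let $|H|$ be the number of vertices and $c(H)$ the number of connected components. Put
$$\tau(H;h,\mu)=\int\prod_{uu'\text{ edge}}h(x_u,x_{u'})\prod_u\mu(dx_u).$$
This is multiplicative over connected components.

Let $g$ be bounded, symmetric and canonical for $F$. Expand the power below and group the terms according to which indices coincide. An index occurring only once gives zero, so
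$$E\Big(\sum_{i\ne j}g(\xi_i,\xi_j)\Big)^r=\sum_H(n)_{|H|}\,\tau(H;g,F).\tag4$$
Here $(n)_j=n(n-1)\cdots(n-j+1)$, and $H$ runs over the diagrams with $r$ edges.

**Lemma 1.** *We have $EU^{2k}\le\sum_H\tau(H;h,\mu)$, the sum being over diagrams with $2k$ edges.*

*Proof.* Let $W_1,W_2,\dots$ be i.i.d., bounded and centered, and let $c\in\mathbb R$. The function $\chi(s)=E(s+W_1)^{2k}-s^{2k}$ is convex, by Jensen's inequality applied to its second derivative. The sequence $u_j=E(c+W_1+\dots+W_j)^{2k}$ has increments $E\chi(c+W_1+\dots+W_j)$, which are therefore nondecreasing. So $(u_j)$ is convex, and $u_1\le Eu_P$ for an independent Poisson variable $P$ of mean 1.

Now replace the points $(i,X_i)$, one at a time, by independent Poisson processes of intensities $\delta_i\otimes F_i$. Since $h_{ii}=0$ and $h$ is canonical, each replacement is of the above form conditionally on the rest. The moment can only increase.

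We end with the sum of $h$ over ordered pairs of distinct points of a Poisson process of intensity $\mu$. This process is a sample from $\mu/n$ whose size $N$ is Poisson of mean $n$. Apply (4) given $N$, and use $E(N)_j=n^j$. □

### 2: The extremal variables

For a symmetric $m\times m$ matrix $w$, set
$$Q(w)=\sum_{i,j}w_{ij}Y_iY_j-\sum_iw_{ii}N_i .$$
Let $F$ be uniform on $[0,1]$, and let $J_1,\dots,J_m$ be disjoint intervals of length $p=\lambda/n$. Put $g_j=1_{J_j}-p$ and $g=\sum w_{ij}\,g_i\otimes g_j$.

The statistic in (4) is a polynomial in the numbers of points falling in the $J_j$. As $n\to\infty$, it converges to $Q(w)$ in law and with all moments. For $d\ge2$, the quantity $nE\,g_{j_1}\cdots g_{j_d}$ tends to $\lambda$ if the indices are all equal, and to 0 otherwise. So (4) gives
$$EQ(w)^r=\sum_H\lambda^{|H|}\tau(H;w),\tag5$$
where $\tau(H;w)$ is computed with counting measure.

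Next take $w=\mathrm{Id}$, and let $g_j$ equal $+1$ and $-1$ on the two halves of $J_j$ and 0 elsewhere. The limit is now $\tilde Q_m$, and vertices of odd degree contribute zero. Thus
$$EQ_m^r=\sum_H\lambda^{|H|}m^{c(H)},\qquad E\tilde Q_m^r=\sum_{H\text{ with even degrees}}\lambda^{|H|}m^{c(H)}.\tag6$$

These examples also prove the optimality in Theorem 1. Take $w=\mathrm{Id}$ and $h_{ij}=ag$ for $i\ne j$. In both examples,
$$nEg_ig_j\to\lambda\delta_{ij},\qquad \sup_x\sum_j|g_j(x)|\to1 .$$
Hence (H) holds up to factors $1+o(1)$.

The second example satisfies (S). In the first, let $|\psi|\le1$ and $\int\psi^2d\mu\le m\lambda$. For any set $I$ of indices,
$$\Big|\sum_{i\in I}Eg_j(\xi)\psi(i,\xi)\Big|\le np+p\sqrt{nm\lambda}=\lambda+o(1).$$
So (R) also holds up to a factor $1+o(1)$. Dividing the kernels by a suitable sequence tending to 1 makes the assumptions hold exactly, and leaves the limits of the moments unchanged.

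### 3: Bounds for diagrams

A *bridge* is an edge whose deletion disconnects its component. Deleting all bridges of a connected diagram $H$ leaves bridgeless *pieces*, which the bridges join into a tree. Let $L$ be the number of leaves of this tree, with $L=0$ if there is no bridge. Since all degrees are at least 2, each leaf contains at least two vertices and two edges.

The following estimate is proved in Appendix 1.

**Lemma 2.** *Let $h$ be a symmetric measurable kernel on a finite measure space, satisfying (H). For every connected diagram $H$ with $r$ edges,*
$$|\tau(H;h,\mu)|\le a^r\lambda^{|H|}m^{\max(1,L/2)} .$$
*Under (R), the last factor may be replaced by $m$.*

*Proof of Theorem 1.* (i) Under (R), combine Lemmas 1 and 2 with (6). If $k\le4$, note that a component with $L\ge3$ has at least nine edges, so none occurs.

(ii) Under (S), a change of variable at a vertex of odd degree shows that $\tau(H;h,\mu)=0$. A graph with even degrees has no bridge. Lemma 2 and (6) conclude.

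(iii) Let $\gamma=1/(1+\sqrt m)$. Define $w$ by $w_{jj}=1$, $w_{1j}=w_{j1}=\gamma$ for $j\ge2$, and zero elsewhere. Then $Q(w)=Q_m+\Delta_m$.

Let $H$ be connected. The constant labellings of its vertices give $\tau(H;w)\ge m$. If $L\ge3$, label by 1 every vertex outside the leaves, and give each leaf an arbitrary constant label. These labellings contribute
$$\big(1+(m-1)\gamma\big)^L=m^{L/2}.$$
So $\tau(H;w)\ge m^{\max(1,L/2)}$. Lemmas 1 and 2 and formula (5) give the first inequality.

The matrix $(w-\mathrm{Id})/\sqrt2$ has Hilbert–Schmidt norm $\gamma\sqrt{m-1}\le1$. Under counting measure it therefore satisfies (H) with all three parameters equal to 1. Lemma 2, (5) and (6) yield $\|\Delta_m\|_{2k}\le\sqrt2\|Q_1\|_{2k}$. □

### 4: Proof of Corollary 1

(i) Since $D\le C$, hypothesis (H) holds with $m=1$.

The moment $EY_1^j$ is the sum of $\lambda^{\text{number of blocks}}$ over the partitions of $j$ points without singletons. It is therefore nonnegative, and by (6)
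$$EQ_1^r\le EY_1^{2r}.\tag7$$
For $y\ge0$ we have $e^{-y}\cos y\ge-e^{-3\pi/4}/\sqrt2>-0.1$. Hence
$$\sum_{k\ge0}\frac{y^{4k}}{(4k)!}=\frac{\cosh y+\cos y}2\ge\frac{e^y}5 .$$
By Theorem 1(i) and (7), for $s>0$,
$$Ee^{s\sqrt{|U|/a}}\le5\sum_k\frac{s^{4k}EY_1^{4k}}{(4k)!}\le5Ee^{sY_1}=5e^{\lambda(e^s-1-s)}.\tag8$$
Markov's inequality with $s=\log(1+t/\lambda)$ proves (i).

(ii) We use the following bound, proved in Appendix 2.

**Lemma 3.** *If $\lambda=k$, then $\|Q_m+\Delta_m\|_{2k}\le k\,\|\mathcal N\|_{2k}\big(\sqrt{2m}+10\sqrt k\big)$.*

We may assume $x\ge1$ and $C>0$. Put $k=\lfloor x\rfloor$ and $d=\max(D,B\sqrt k,Ak)$. Then (H) holds with $\lambda=k$, $a=d/k$ and $m=\lceil C^2/d^2\rceil$. Since $d\sqrt m\le C+d$, Theorem 1(iii) gives
$$\|U\|_{2k}\le\|\mathcal N\|_{2k}\big(\sqrt2\,C+12\sqrt k\,d\big).\tag9$$
By Stirling's formula, $E\mathcal N^{2k}\le\sqrt2(2k/e)^k$. Therefore
$$P\big(|U|>2C\sqrt k+12\sqrt2\,kd\big)\le\sqrt2e^{-k}\le4e^{-x},$$
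and $12\sqrt2<17$. □

### 5: Proof of Theorem 2

*a) Upper bounds.* Normalize $|f|_{\mathcal D}=1$, and put $\rho=\sqrt v$, $\kappa=1+3\rho$ and $p_j=F(I_j)$. Then $|f|\le1$. For $x\in I_j$,
$$E|f(x,\eta)|\le\sum_l\sqrt{c_{jl}}\,p_l\le\rho .$$
By the symmetry of $(c_{jl})$,
$$Ef^2\le\sum_{j,l}c_{jl}\,\frac{p_j^2+p_l^2}2\le\rho^2 .$$
Let $u(y)=Ef(\xi,y)$, so that $|u|\le\rho$. We get $|\pi_2f|\le\kappa$ and $E(\pi_2f)^2\le\rho^2$. As $\pi_2f(x,\cdot)$ is the centered version of $f(x,\cdot)-u$,
$$E\,\pi_2f(x,\eta)^2\le E\big(f(x,\eta)-u(\eta)\big)^2\le\rho+2\rho^2+\rho^2=\rho\kappa .$$
Hence $A\le\kappa$, $B^2\le n\rho\kappa$ and $D\le C\le n\rho$. This is (H) with $a=\kappa$, $\lambda=n\rho/\kappa=\theta$ and $m=1$.

Theorem 1(i) now gives (1), and Corollary 1(i) gives (2). For (3), use (8) with $e^s-1-s\le s^2/(2-2s/3)$ for $0<s<3$. As in Bernstein's inequality, $\sqrt{|U_n(f)|/\kappa}$ exceeds $\sqrt{2\theta x}+x/3$ with probability at most $5e^{-x}$. Finally, $\kappa\theta=n\rho$ and $\kappa\le4$.

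*b) Lower bound.* By (6), the right side of (1) equals
$$\sum_H(n\rho)^{|H|}\kappa^{2k-|H|},\qquad\text{where }2\le|H|\le2k.\tag{10}$$
Let $F$ be uniform on $[0,1]$ and $0<p<\rho$. Choose a finite partition having $[0,p)$ as one cell, with the other cells so small that $v_{\mathcal D}(F)\le v$. Take $f=g\otimes g$ with $|g|=1_{[0,p)}$. Cyclic shifts show that $\|f\|_{\mathcal D}=1$. By (4),
$$EU_n(f)^{2k}=\sum_H(n)_{|H|}\prod_uE(g-Eg)^{\deg u}.\tag{11}$$
We let $p\uparrow\rho$ and distinguish two cases.

If $\rho\le n^{-1/2}$, take $g\ge0$. Then $E(g-Eg)^d=p(1+O_k(p))$ for $2\le d\le2k$. Each term of (11) is $1+O_k(n^{-1/2})$ times the corresponding term of (10).

If $\rho>n^{-1/2}$, take $g$ with mean zero. All terms of (11) are nonnegative. Those with $|H|=2k$ have all degrees equal to 2, and are $1-O_k(1/n)$ times the corresponding terms of (10). The other terms form a fraction $O_k(1/(n\rho))=O_k(n^{-1/2})$ of (10). □

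## Appendix 1: Proof of Lemma 2

Replacing $h$ by $h/a$ and $\mu$ by $\mu/\lambda$, we may assume $a=\lambda=1$.

We may also assume that the space is finite. Indeed, $h$ is measurable for $\mathcal G\otimes\mathcal G$ with $\mathcal G$ countably generated. Take its conditional expectations on $\mathcal G_j\otimes\mathcal G_j$, for finite fields $\mathcal G_j$ increasing to $\mathcal G$. They satisfy (H), and (R) if $h$ does, and they converge boundedly almost everywhere to $h$.

### 1: Graphs without bridges

For the induction we allow different spaces at different vertices. A kernel $g$ between two finite sets with positive measures is *admissible* if:

- $|g|\le1$;
- all its rows and columns have $L^2$ norm at most 1;
- its operator norm is at most 1;
- $\iint g^2\le m$.

Multiplying $g$ by a function of one variable, bounded by 1, preserves admissibility.

A *network* is a connected loopless multigraph with at least two vertices, carrying a finite measured set $(S_u,\mu_u)$ at each vertex and an admissible kernel $g_e$ on each edge. For a vertex $s$, let $\tau_s(x_s)$ be the integral of $\prod_eg_e$ over all variables other than $x_s$.

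**Lemma 4.** *In a network without bridges, $\|\tau_s\|_\infty\le1$ and $\|\tau_s\|_1\le m$ for every vertex $s$.*

We shall need a combinatorial statement, proved in part 3. Call a graph *sparse* if every set $W$ of at least two vertices spans at most $2|W|-3$ edges. A sparse loopless multigraph is simple.

**Lemma 5.** *Let $st$ be an edge of a sparse 2-connected graph with at least three vertices. One can order the vertices, with $s$ first and $t$ last, and choose for each $u\ne s,t$ two neighbours $u^-<u<u^+$, so that every edge other than $st$ has the form $uu^-$ or $uu^+$.*

*Proof of Lemma 4.* We use induction on the number of vertices.

*First case: the graph is not sparse.* Let $W$ be a minimal set of at least two vertices that spans at least $2|W|-2$ edges. Select exactly $2|W|-2$ of these edges. By minimality, each nonempty $W'\subset W$ spans at most $2(|W'|-1)$ selected edges.

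By Nash-Williams' theorem [14], this last condition implies that the selected edges split into two forests. Counting edges, both are spanning trees $\mathcal T_1,\mathcal T_2$ of $W$.

On $\prod_{u\in W}S_u$, let $\nu$ be the measure with density $\prod_{e\subset W}|g_e|$. Fix $u\in W$, and choose an edge $e_i\in\mathcal T_i$ at $u$, for $i=1,2$. Bound by 1 the kernels outside the two trees, apply Cauchy–Schwarz, and integrate each tree from its leaves towards $u$. The density of the $u$-marginal of $\nu$ at $x_u$ is then at most
$$\prod_{i=1,2}\Big(\int\prod_{e\in\mathcal T_i}g_e^2\Big)^{1/2}\le\|g_{e_1}(x_u,\cdot)\|_2\,\|g_{e_2}(x_u,\cdot)\|_2 .$$
So each marginal of $\nu$ is at most the corresponding $\mu_u$, and $\nu$ has mass at most $m$. If $W$ is the whole vertex set, or if $\nu=0$, we are done.

Otherwise, contract $W$ to one vertex $z$, carrying the support of $\nu$ with the measure $\nu$, and discard the edges inside $W$. The kernels on the edges leaving $W$ remain admissible, because the marginals of $\nu$ are dominated. Absorb the sign of $\prod_{e\subset W}g_e$ into one of them. This gives a smaller network without bridges.

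If $s\notin W$, then $\tau_s$ is unchanged. If $s\in W$, then $\tau_s\,d\mu_s$ is the $s$-marginal of $\tau_z\,d\nu$. In both cases the induction hypothesis applies.

*Second case: there is a cut vertex $z$.* Write the graph as the union of two smaller bridgeless networks meeting only at $z$, with $s$ in the first. By induction, the function $\tau_z$ of the second is bounded by 1. Absorb it into an edge of the first, and apply the induction hypothesis again.

*Third case: the graph is sparse and 2-connected.* Choose a neighbour $t$ of $s$ and apply Lemma 5. Give each edge $e\ne st$ an *owner*, namely an endpoint $u$ such that $e=uu^\pm$. Let $t$ own $st$. Thus $s$ owns no edge.

For $u\ne s,t$, let $J_u^-$ and $J_u^+$ be the sets of edges from $u$ to earlier and to later vertices. Let $J_t^+=\{st\}$, and let $J_t^-$ consist of the other edges at $t$. Each $J_u^\pm$ is nonempty and contains at most one edge owned by $u$.

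For an edge $e$ with owner $o$, put $\mathcal H_e=L^2(\mu_o)$. For $\phi\in\mathcal H_e$ and an endpoint $u$ of $e$, define
$$\phi^u=\phi\quad\text{if }u=o,\qquad\qquad\phi^u(x)=\langle g_e(x,\cdot),\phi\rangle\quad\text{otherwise}.$$
In both cases $\phi\mapsto\phi^u$ is a contraction into $L^2(\mu_u)$. Summing over an orthonormal basis of $\mathcal H_e$, we have for $e=uu'$
$$g_e(x_u,x_{u'})=\sum_\phi\phi^u(x_u)\,\phi^{u'}(x_{u'}).\tag{12}$$

Define linear maps
$$R_u^\pm:\bigotimes_{e\in J_u^\pm}\mathcal H_e\to L^2(\mu_u),\qquad \bigotimes_e\phi_e\mapsto\prod_e\phi_e^u .$$
They are contractions. To see this, choose $e_0\in J_u^\pm$, taking the edge owned by $u$ if there is one. Apply $\phi\mapsto\phi^u$ to the factor $e_0$ and the identity to the other factors. This is a contraction into $L^2(\mu_u;\bigotimes_{e\ne e_0}\mathcal H_e)$. Then, at each point $x$, take the scalar product with $\bigotimes_{e\ne e_0}g_e(x,\cdot)$, whose norm is at most 1.

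So $M_u=(R_u^+)^*R_u^-$ is a contraction. Its matrix entries are $\int\prod_{e\ni u}\phi_e^u\,d\mu_u$.

Fix $x_s$, and start from the vector $\bigotimes g_e(x_s,\cdot)$, the product being over the edges $e\ne st$ at $s$. Apply the $M_u$ in increasing order of $u$, each tensored with the identity on the remaining factors. The result lies in $\mathcal H_{st}$. By (12), its scalar product with $g_{st}(x_s,\cdot)$ is $\tau_s(x_s)$. Consequently
$$|\tau_s(x_s)|\le\prod_{e\ni s}\|g_e(x_s,\cdot)\|_2 .$$
Each factor is at most 1, and there are at least two factors. Both bounds follow, the second by Cauchy–Schwarz. □

### 2: Graphs with bridges

Lemma 4 proves Lemma 2 when $L=0$. Suppose $L\ge2$. Put $\beta=1$ under (R), and $\beta=\sqrt m$ otherwise.

Cut a bridge, and consider one side $K$, containing the endpoint $u$ of the bridge and $\ell$ leaves of the original tree. Let $\psi(x_u)$ be the integral of the kernels of $K$ over its other variables. We claim that both $\psi$ and $T\psi$ satisfy
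$$\|\cdot\|_\infty\le\beta^\ell,\qquad\|\cdot\|_2\le\sqrt m\,\beta^{\ell-1}.\tag{13}$$

If $\psi$ satisfies (13), so does $T\psi$. The $L^2$ bound holds because $\|T\|\le1$. The uniform bound follows from (R) in the first case, and from $\|T\psi\|_\infty\le\|\psi\|_2$ in the second.

We prove (13) for $\psi$ by induction on $K$. If $K$ is a leaf, Lemma 4 gives $\|\psi\|_\infty\le1$ and $\|\psi\|_2^2\le m$.

Otherwise, $\psi$ is obtained by integrating the piece containing $u$ with extra factors $\phi_1(x_{u_1}),\dots,\phi_j(x_{u_j})$, one for each further bridge at that piece. By induction, each $\phi_i=T\psi_i$ satisfies (13) with its own $\ell_i$, and $\sum\ell_i=\ell$.

By Lemma 4 (or trivially, if the piece is a single vertex), the linear map $\phi_1\mapsto\psi$ has norm at most $\prod_{i\ge2}\|\phi_i\|_\infty$ on $L^\infty$. Its transpose has the same form, with $u$ and $u_1$ exchanged, so it obeys the same bound. By Schur's test, the bound also holds on $L^2$. This proves (13).

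Finally, if $\psi$ and $\psi'$ correspond to the two sides of a bridge, then
$$|\tau(H;h,\mu)|=|\langle\psi,T\psi'\rangle|\le m\beta^{L-2},$$
as required. □

### 3: Proof of Lemma 5

Let $I$ be the set of vertices other than $s$ and $t$. A *choice* $\Gamma$ assigns to each $u\in I$ a set $\Gamma(u)$ of two neighbours. We draw arrows from $u$ to these neighbours, and say that $u$ *covers* the two corresponding edges. For $W\subset I$, put
$$\overline W=W\cup\bigcup_{u\in W}\Gamma(u),\qquad\partial W=\overline W\setminus W.$$
The choice is *good* if $|\partial W|\ge2$ for every nonempty $W\subset I$. An order with $s$ first and $t$ last is *compatible* with $\Gamma$ if each $u\in I$ lies between the two points of $\Gamma(u)$.

**(a)** *A choice is good if and only if it has a compatible order.*

Given a compatible order, the first and last points of $W$ provide two points of $\partial W$.

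For the converse, we forget the graph and use induction on $|I|$, the case $I=\emptyset$ being trivial. Every $u\in I$ has a directed path to $t$. Otherwise the set of points of $I$ reachable from $u$ would have its boundary contained in $\{s\}$. Also, some point has an arrow to $s$, because $\partial I=\{s,t\}$. Among such points, take $u$ at maximal directed distance from $t$.

No $W\subset I\setminus\{u\}$ has $\partial W=\{s,u\}$. Such a set would contain a point with an arrow to $s$, all of whose paths to $t$ pass through $u$. That point would be farther from $t$ than $u$.

Therefore, deleting $u$ and redirecting to $s$ the arrows that pointed to $u$ gives a good choice. Take a compatible order for it, and insert $u$ just after $s$. This proves (a).

In a 2-connected graph with an edge $st$, there is an order with $s$ first and $t$ last in which every other vertex has an earlier and a later neighbour (Lempel, Even and Cederbaum [11]). So good choices exist. Call a good choice *optimal* if it covers as many edges as possible. By (a), it suffices to show that an optimal choice covers every edge except $st$.

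A *hook* in $W$ is a directed path $x_0\to\dots\to x_r$ of distinct points of $W$, with $r\ge1$, for which there is also an arrow $x_r\to x_{r-1}$.

**(b)** *Suppose that $|\partial W|=2$, and that $e_1,e_2$ are distinct edges inside $\overline W$, neither covered by a point of $W$. Then some hook in $W$ starts at an endpoint of $e_1$ or $e_2$.*

The graph is simple, so at least one of these endpoints lies in $W$. Let $R$ be the set of points reachable from such endpoints by directed paths within $W$. By sparsity, $R\cup\partial W$ spans at most $2|R|+1$ edges, including $e_1$ and $e_2$. So the $2|R|$ arrows leaving points of $R$ cover at most $2|R|-1$ edges. Some edge is therefore covered from both ends. A shortest path to that edge, followed by the edge itself, is a hook.

**(c)** A *configuration* consists of:

- an optimal choice $\Gamma$;
- a set $W\subset I$ with $|\partial W|=2$;
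- a hook $x_0\to\dots\to x_r$ in $W$;
- an uncovered edge $x_0y$ with $y\in\overline W$.

Suppose that an optimal choice leaves an edge $e\ne st$ uncovered. Applying (b) to $I$, $e$ and $st$ produces a configuration. Take one with $|W|$ minimal, and then with $r$ minimal.

Write $x=x_0$, $b=x_1$ and $\Gamma(x)=\{b,c\}$. Define $\Gamma'$ and $\Gamma''$ by changing only $\Gamma(x)$:
$$\Gamma'(x)=\{c,y\},\qquad\Gamma''(x)=\{b,y\}.$$
In an order compatible with $\Gamma$, the point $y$ lies on the same side of $x$ as one of $b,c$. So at least one of $\Gamma',\Gamma''$ is good.

*Suppose $\Gamma'$ is good.* It covers the new edge $xy$. By optimality it must leave $xb$ uncovered, and it is itself optimal. In particular $x\notin\Gamma(b)$, which forces $r\ge2$. The boundary of $W$ for $\Gamma'$ is contained in $\partial W$, so it still has two points. The hook $x_1\to\dots\to x_r$ and the edge $x_1x$ give a configuration with smaller $r$, a contradiction.

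*So $\Gamma'$ is not good, and $\Gamma''$ is good.* As before, $\Gamma''$ is optimal and leaves $xc$ uncovered.

Let $\partial'$ denote the boundary for $\Gamma'$. There is a nonempty $Z\subset I$ with $|\partial'Z|\le1$, and necessarily $x\in Z$. We have $|\partial'W|\le2$. We also have $|\partial'(W\cup Z)|\ge2$, because the only arrow removed from $\Gamma$ points to $b\in W$.

The function $Z\mapsto|\partial'Z|$ is submodular, being the size of a union of sets indexed by $Z$, minus $|Z|$. Hence $\Sigma=\partial'(W\cap Z)$ satisfies
$$|\Sigma|\le|\partial'W|+|\partial'Z|-|\partial'(W\cup Z)|\le1 .$$

Put $W_1=(W\cap Z)\setminus\{x\}$. The distinct points $c,y$ belong to $W_1\cup\Sigma$, so $W_1$ is nonempty. The three choices agree on $W_1$, and $\partial W_1\subset\Sigma\cup\{x\}$. As $\Gamma$ is good, equality holds and $|\partial W_1|=2$.

Thus $xy$ and $xc$ lie inside $\overline{W_1}$, and neither is covered by a point of $W_1$. By (b), there is a hook in $W_1$ starting at $y$ or at $c$. Use $\Gamma$ and the edge $yx$ in the first case, and $\Gamma''$ and the edge $cx$ in the second. We obtain a configuration with $|W_1|<|W|$, again a contradiction. □

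## Appendix 2: Proof of Lemma 3

Suppose that the moments $\nu_i$ of a centered variable satisfy
$$\nu_{i+1}\le i(b\nu_i+\sigma^2\nu_{i-1}),\qquad i\ge1.\tag{14}$$
For even $i$, put $z_i^2=\nu_{i+2}/((i+1)\nu_i)$. Since $\nu_{i+1}\le\sqrt{\nu_i\nu_{i+2}}$,
$$z_i^2\le b\sqrt{i+1}\,z_i+\sigma^2,\qquad\text{hence}\qquad z_i\le\sigma+b\sqrt{i+1}.\tag{15}$$
The mean of $i+1$ over $i=0,2,\dots,2k-2$ is $k$. By concavity,
$$\nu_{2k}^{1/2k}\le\|\mathcal N\|_{2k}\big(\sigma+b\sqrt k\big).\tag{16}$$

The centered gamma law with variance $\sigma^2$ and scale $b$ satisfies (14) with equality. Its cumulants are $\sigma^2(j-1)!\,b^{j-2}$ for $j\ge2$. Moments are polynomials in the cumulants with nonnegative coefficients. So (16) also holds for any centered variable whose cumulants of orders $2,\dots,2k$ are nonnegative and bounded by these.

A centered Poisson variable of variance $\sigma^2$ satisfies (14) with $b=1/2$. Indeed, in a partition of $i+1$ points without singletons, the last point either belongs to a pair, or is added to one of at most $i/2$ blocks.

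Now take $\lambda=k$. By (16), independence and $\|\mathcal N\|_{2k}^2\le k$,
$$\|\Delta_m\|_{2k}\le2\,\|\mathcal N\|_{2k}^2\cdot\frac{3\sqrt k}2\cdot\frac{(\sqrt{m-1}+1/2)\sqrt k}{1+\sqrt m}\le3k^{3/2}\|\mathcal N\|_{2k}.$$

By (6), the $j$-th cumulant of $Q_1$ is the sum of $\lambda^{|H|}$ over the connected diagrams with $j$ edges. It equals $2k^2$ for $j=2$. In general it lies between 0 and $EY_1^{2j}$, by (7).

Cumulants of order $j\ge3$ matter only when $k\ge2$. In that case
$$EY_1^6=15k^3+25k^2+k\le28k^3 .$$
For $3\le j<2k$, the first inequality of (15) gives $z_{2j}^2\le\sqrt k\,z_{2j}+k$, so $z_{2j}^2\le2.62\,k$. Thus
$$EY_1^{2j+2}\le2.62\,(2j+1)\,k\,EY_1^{2j}\le7jk\,EY_1^{2j}.$$
By induction, the cumulants of $Q_1$ of orders $2\le j\le2k$ are at most $2k^2(j-1)!\,(7k)^{j-2}$. Those of $Q_m$ are $m$ times larger. Applying (16) with $\sigma^2=2mk^2$ and $b=7k$ gives
$$\|Q_m\|_{2k}\le k\,\|\mathcal N\|_{2k}\big(\sqrt{2m}+7\sqrt k\big).$$
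Adding the bound for $\Delta_m$ finishes the proof. □

## References

[1] R. Adamczak, Moment inequalities for U-statistics. *Ann. Probab.* **34** (2006) 2288-2314.

[2] J. Bang-Jensen, S. Bessy, J. Huang and M. Kriesell, Good orientations of 2T-graphs (2019) arXiv:1903.10287.

[3] G. Bonnet and A. Gusakova, Concentration inequalities for Poisson U-statistics (2024) arXiv:2404.16756.

[4] J. Bretagnolle, A new large deviation inequality for U-statistics of order 2. *ESAIM Probab. Statist.* **3** (1999) 151-162.

[5] J. Cheriyan and J.H. Reif, Directed s-t numberings, rubber bands, and testing digraph k-vertex connectivity. *Combinatorica* **14** (1994) 435-451.

[6] G. Dai, Y. He, K. Wang and Y. Zhu, Concentration of bounded sparse chaoses and sparse Khatri–Rao embeddings (2026) arXiv:2609.28875.

[7] V.H. de la Peña, R. Ibragimov and S. Sharakhmetov, On extremal distributions and sharp $L_p$-bounds for sums of multilinear forms. *Ann. Probab.* **31** (2003) 630-675.

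[8] E. Giné, R. Latała and J. Zinn, Exponential and moment inequalities for U-statistics, in *High Dimensional Probability II*. Birkhäuser (2000) 13-38.

[9] C. Houdré and P. Reynaud-Bouret, Exponential inequalities, with constants, for U-statistics of order two, in *Stochastic Inequalities and Applications*. Birkhäuser (2003) 55-69.

[10] S. Kobourov, T. Ueckerdt and K. Verbeek, Combinatorial and geometric properties of planar Laman graphs (2012) arXiv:1209.6506.

[11] A. Lempel, S. Even and I. Cederbaum, An algorithm for planarity testing of graphs, in *Theory of Graphs (Rome, 1966)*. Gordon and Breach (1967) 215-232.

[12] P. Major, On a multivariate version of Bernstein's inequality. *Electron. J. Probab.* **12** (2007) 966-988.

[13] J.A. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* **262** (2012) 2272-2288.

[14] C.St.J.A. Nash-Williams, Decomposition of finite graphs into forests. *J. London Math. Soc.* **39** (1964) 12.

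[15] I. Pinelis, Exact Rosenthal-type bounds. *Ann. Probab.* **43** (2015) 2511-2544.

[16] S.A. Utev, Extremal problems in moment inequalities. *Trudy Inst. Mat. (Novosibirsk)* **5** (1985) 56-75.
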